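# A Short Proof of False Discovery Control for Consensus Trees via Exit Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consensus tree condenses a sample of leaf-labeled trees into a single estimate. Valdez Cabrera, Willis and Taeb construct one by climbing a partially ordered set of trees, and they prove that explicit thresholds on the steps control the family-wise error rate or the false discovery rate. We give a short, self-contained proof of their theorem, with the same assumptions and thresholds. The proof looks only at the step where the climb ceases to lie below the population tree. The steps at which this can happen are null, they form an antichain, and each one bounds the error of every tree above it. These facts replace a telescoping bound, a count of the null steps on each path, and a comparison between paths. We also show that the tree poset is graded by deleting a single edge or leaf.

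**Keywords:** antichains, consensus trees, graded posets, multiple testing, phylogenetic trees

## 1 Introduction

Trees estimated from different genes often disagree about branching order, and they need not contain the same organisms. A summary of such trees should keep only the leaves and edges that the sample supports. Valdez Cabrera, Willis and Taeb (2025), henceforth VWT, turn this requirement into a multiple testing problem. They arrange trees in a partially ordered set (poset) and move upward, one feature at a time, for as long as a support score clears a threshold. Their main result (VWT, Theorem 8) gives thresholds that control the family-wise error rate (FWER) or the false discovery rate (FDR) in finite samples.

In this paper, we give a simpler proof of that result. The original proof bounds the error by the number of *null* steps, which are the steps that gain no similarity to the population tree $T^\star$. It then isolates the first null step. Since "first" refers to a path, a separate structural result is needed to show that the choice of path does not matter. We start instead from the steps that lead from a tree below $T^\star$ to a tree that is not below $T^\star$. We call these *exit pairs*. Their definition mentions neither paths nor similarity, and each property we need of them takes a line or two.

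No result of VWT is assumed. Apart from basic facts about splits, the only outside ingredient is Hoeffding's inequality. Sections 2–4 give the definitions and statements, and Appendices A and B contain the entire proof.

### 1.1 Related work

The theorem belongs to the literature on posets of models, while the method of proof has its roots in ordered testing.

**Model selection over posets.** Taeb, Bühlmann and Chandrasekaran (2024) defined false discoveries in a graded poset and expressed them as a telescoping sum along a path. Jahn et al. (2026) use this notion of error for causal graphs, and control it by a different kind of procedure. The tree poset, the algorithm and the theorem considered here are all due to VWT, whose proof is the only earlier one we know.

Two of our ingredients appear in VWT in other roles. Their proof of Proposition 4 deduces, by telescoping, that a first null step starts below $T^\star$. Their Appendix E.3, on computing the multiplicity correction, notes that the boundary of a downward closed set is an antichain. Our contribution is to base the whole proof on the boundary of $\{T: T\preceq T^\star\}$, which makes the analysis of null steps along paths unnecessary, and to shorten the proof of gradedness. Section 4.4 compares the two arguments.

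**Ordered and hierarchical testing.** Taking a union bound over the places where a first mistake can occur is a standard device. It underlies the hierarchical procedure of Meinshausen (2008), and the sequential rejection principle of Goeman and Solari (2010) likewise reduces error control to the first mistake. Lynch et al. (2017, Theorem 3.1) observed that, in a fixed sequence of $m$ tests, a first mistake at position $i$ leads to a false discovery proportion of at most $(m-i+1)/m$. VWT carried this factor over to posets, and Lemma 2(c) below is a direct route to it.

## 2 Background

### 2.1 Tree preliminaries

Fix a finite label set $\mathcal X$. The following notions are standard; see Semple and Steel (2003).

*Tree.* Our trees are unrooted, have no nodes of degree two, and carry distinct labels from $\mathcal X$ on their leaves. We identify trees that are isomorphic as labeled graphs, and we write $\mathcal L(T)$ for the leaf set of $T$.

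*Splits.* Cutting an edge divides $\mathcal L(T)$ into two parts $A|B$. This split is *non-trivial* if $|A|,|B|\ge2$. The set of non-trivial splits of $T$ is $\mathcal S(T)$, and "a split of $T$" will always mean a member of this set. The pair $(\mathcal L(T),\mathcal S(T))$ determines $T$.

*Collapsing.* Contracting the edge that induces $S\in\mathcal S(T)$ gives a tree with the same leaves and with split set $\mathcal S(T)\setminus\{S\}$.

*Restriction.* For $Y\subseteq\mathcal L(T)$, the restriction of $A|B$ to $Y$ is $(A\cap Y)|(B\cap Y)$. The restriction of $T$ to $Y$ is the subtree spanning $Y$, with nodes of degree two suppressed. Its splits are the restrictions of the splits of $T$ that remain non-trivial.

### 2.2 Poset and probability preliminaries

*Covering pairs and paths.* Write $x\prec y$ if $x\preceq y$ and $x\ne y$. If moreover nothing lies strictly between them, then $y$ *covers* $x$, and $(x,y)$ is a *covering pair*. A *path* is a sequence in which each element covers the one before. In a finite poset, any $x\prec y$ are joined by a path.

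*Antichain.* A set of covering pairs is an *antichain* if it has no two members $(x,y)$ and $(x',y')$ with $y\preceq x'$.

*Hoeffding's inequality* (Hoeffding, 1963, Theorem 1). If $\bar Z$ is the average of $n$ independent Bernoulli variables with mean $\eta$, then $\mathbb P(\bar Z\ge\eta+t)\le \exp(-2nt^2)$ for all $t\ge0$.

## 3 The tree poset

### 3.1 Ordering and ranking trees

Let $\mathcal T$ consist of the trees with at least one split, together with one element $T_0$ that stands for all trees without splits. Place $T_0$ below everything else. For the other elements, write $T_a\preceq T_b$ if $\mathcal L(T_a)\subseteq\mathcal L(T_b)$ and every split of $T_a$ is the restriction to $\mathcal L(T_a)$ of a split of $T_b$. Set

$$
\operatorname{rank}(T_0)=0,\qquad \operatorname{rank}(T)=|\mathcal S(T)|+|\mathcal L(T)|-4\quad\text{for }T\neq T_0 .
$$

**Lemma 1.** *$\mathcal P=(\mathcal T,\preceq)$ is a finite poset, and $\operatorname{rank}(T_b)=\operatorname{rank}(T_a)+1$ whenever $T_b$ covers $T_a$. In particular, rank is strictly increasing.*

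This is the gradedness theorem of VWT (Theorem 2), and it is the only property of trees that we will need. The proof, in Appendix A, removes from $T_b$ one feature that $T_a$ does not use.

### 3.2 Measuring false discoveries

The *similarity* of two trees is the highest rank of a common lower bound:

$$
\rho(T,T')=\max\{\operatorname{rank}(U): U\in\mathcal T,\ U\preceq T,\ U\preceq T'\}.
$$

Thus $\rho(T,T')=\operatorname{rank}(T)$ when $T\preceq T'$. Fix a population tree $T^\star\in\mathcal T$ that does not depend on the data. The number and the proportion of false discoveries in $T$ are

$$
\mathrm{FD}(T,T^\star)=\operatorname{rank}(T)-\rho(T,T^\star),\qquad
\mathrm{FDP}(T,T^\star)=\frac{\mathrm{FD}(T,T^\star)}{\operatorname{rank}(T)},
$$

where $0/0=0$. An estimator $\widehat T$ has $\mathrm{FWER}=\mathbb P(\mathrm{FD}(\widehat T,T^\star)>0)$ and $\mathrm{FDR}=\mathbb E[\mathrm{FDP}(\widehat T,T^\star)]$. A covering pair $(T_a,T_b)$ is *null* if $\rho(T_a,T^\star)=\rho(T_b,T^\star)$.

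## 4 False discovery control via exit pairs

We recall the procedure of VWT (Section 4.1), introduce exit pairs (Section 4.2), and state the theorem (Section 4.3). The proofs are in Appendix B. The sample is divided into two parts, $\mathcal D_1$ and $\mathcal D_2$, with $|\mathcal D_2|=n_2\ge1$.

**Assumption 1.** *The sampled trees are independent and share a distribution $\mathcal F^\star$ on $\mathcal T$.*

### 4.1 Preliminaries

The part $\mathcal D_1$ is used, in any manner, to choose a subposet $\mathcal P_{\rm sub}=(\mathcal T_{\rm sub},\preceq)$ that contains $T_0$ and whose covering pairs are covering pairs of $\mathcal P$. Let $\mathcal C$ be the set of these pairs, and let $R$ be the highest rank in $\mathcal T_{\rm sub}$. For $e=(T_a,T_b)\in\mathcal C$, put

$$
\begin{aligned}
\operatorname{score}(e)&=\frac1{n_2}\sum_{T\in\mathcal D_2}\mathbb I\big[\rho(T_a,T)<\rho(T_b,T)\big],\\
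\eta(e)&=\mathbb P_{T\sim\mathcal F^\star}\big(\rho(T_a,T)<\rho(T_b,T)\big),\\
\nu(e)&=\max\{|\mathcal A|:\ \mathcal A\subseteq\mathcal C\text{ is an antichain containing }e\}.
\end{aligned}
$$

**Algorithm 1** (VWT). The input is a threshold $\gamma(e)$ for each $e\in\mathcal C$.

1. Start at $T_0$.
2. From the current tree $T_a$, move to any $T_b$ such that $e=(T_a,T_b)\in\mathcal C$ and $\operatorname{score}(e)\ge\gamma(e)$.
3. Repeat step 2 until no move is available, and return the current tree as $\widehat T$.

### 4.2 Bounding the error at an exit pair

The algorithm starts below $T^\star$, and it makes no false discovery while it stays there. We therefore single out the steps by which it can leave.

**Definition 1** (Exit pair). The *exit pairs* are the members of

$$
\mathcal B=\{(T_a,T_b)\in\mathcal C:\ T_a\preceq T^\star,\ T_b\not\preceq T^\star\}.
$$

**Lemma 2.** *Let $e=(T_a,T_b)$ be an exit pair. Then:*

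*(a) $e$ is null;*

*(b) $\nu(e)\ge|\mathcal B|$;*

*(c) $\mathrm{FDP}(T,T^\star)\le (R-\operatorname{rank}(T_b)+1)/R$ for every $T\in\mathcal T_{\rm sub}$ with $T\succeq T_b$.*

Part (c) holds whatever the algorithm does after crossing $e$, so the later steps never have to be examined.

### 4.3 Thresholds that control the FWER or the FDR

Write $\log_+x=\max\{\log x,0\}$. A union bound over $\mathcal B$ now gives the main theorem.

**Theorem 3** (VWT, Theorem 8). *Let Assumption 1 hold and let $q\in(0,1)$. Let $\widehat T$ be returned by Algorithm 1, under any rule for choosing among the available moves.*

*(i) Suppose that every null pair $e\in\mathcal C$ satisfies*

$$
\gamma(e)\ge\eta(e)+\sqrt{\frac1{2n_2}\log_+\frac{\nu(e)}{q}} .
$$

*Then $\mathbb P(\mathrm{FD}(\widehat T,T^\star)>0)\le q$.*

*(ii) Suppose that every null pair $e=(T_a,T_b)\in\mathcal C$ satisfies*

$$
\gamma(e)\ge\eta(e)+\sqrt{\frac1{2n_2}\log_+\frac{\nu(e)\,(R-\operatorname{rank}(T_b)+1)}{qR}} .
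$$

*Then $\mathbb E[\mathrm{FDP}(\widehat T,T^\star)]\le q$.*

*Both bounds hold conditionally on $\mathcal P_{\rm sub}$, and hence also over its random selection.*

**Remark 1** (Bounding $\eta$). To set the thresholds in practice, one needs an upper bound on $\eta$. VWT (Proposition 9) obtain one from two further assumptions on the covers of each $T_a$ in $\mathcal P$. The first is that $\eta$ has a common value $\eta_0\le1/2$ on the null covers. The second is that its mean over the other covers is at least $\eta_0$. It follows that $\eta_0$ is at most the mean of $\eta$ over all covers of $T_a$. Our proof uses the threshold condition only at exit pairs, so these assumptions are needed only for $T_a\preceq T^\star$.

### 4.4 Relation to the original proof

After establishing gradedness, VWT proceed in five stages.

1. They bound FD by the number of null steps, using a telescoping sum (their equation (7)).
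2. They bound the numbers of null and non-null steps by the position of the first null step (their Lemma 3).
3. They show, by a second telescoping argument, that a pair which is the first null step of one path is the first null step of every path ending in it (their Proposition 4 and Lemma 10).
4. They pass to the set $\mathcal H$ of null pairs that no null pair precedes (their Proposition 5).
5. They compare $|\mathcal H|$ with $\nu$, take a union bound and apply Hoeffding's inequality (their Proposition 6 and Lemmas 7 and 11).

We keep the last stage. Parts (a) and (c) of Lemma 2 replace the first four.

The constants agree because $\mathcal H=\mathcal B$, although our proof does not need this identity. To see it, note that a covering pair lying entirely below $T^\star$ is not null. With Lemma 2(a), this gives $\mathcal B\subseteq\mathcal H$. Conversely, let $(T_a,T_b)\in\mathcal H$. Then $T_a\preceq T^\star$, since otherwise a path from $T_0$ to $T_a$ in $\mathcal P_{\rm sub}$ would contain an exit pair, which is null. As $(T_a,T_b)$ is null, it follows that $T_b\not\preceq T^\star$.

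## 5 Discussion

The error of Algorithm 1 is controlled by the single step at which it leaves the trees below $T^\star$. Trees enter the argument only through Lemma 1, so the same proof applies in any finite graded poset with a least element.

The proof also uses $\nu$ only through the inequality $\sum_{e\in\mathcal B}1/\nu(e)\le1$. This matters in practice, because VWT compute a lower bound on $\nu$, which Theorem 3 does not cover. A valid substitute comes from passing the error budget from each element to its successors, in the spirit of Goeman and Finos (2012). Run a walk from $T_0$ that moves to a uniformly chosen cover in $\mathcal P_{\rm sub}$ until none exists, and let $p(e)>0$ be the probability that it uses $e$. A path contains at most one exit pair, so $\sum_{e\in\mathcal B}p(e)\le1$. Theorem 3 therefore remains true with $1/p(e)$ in place of $\nu(e)$, and all the $p(e)$ can be computed in one upward pass through $\mathcal C$. We have not compared the power of the two choices.

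## Appendix

## A Proof of the poset properties

*Proof of Lemma 1.* A tree is determined by its leaves and splits, so $\mathcal T$ is finite and $\preceq$ is antisymmetric. Reflexivity is clear. Transitivity holds because a restriction of a restriction is a restriction.

Let $T_b$ cover $T_a$. If $T_a=T_0$, restrict $T_b$ to two leaves from each side of one of its splits. This gives a tree $T$ of rank one with $T_0\prec T\preceq T_b$, so $T_b=T$.

If $T_a\ne T_0$, then for each split of $T_a$, mark one split of $T_b$ that restricts to it. Form a tree $T$ from $T_b$ as follows.

- If some split of $T_b$ is unmarked, collapse its edge.
- Otherwise, restriction to $\mathcal L(T_a)$ is a bijection from $\mathcal S(T_b)$ to $\mathcal S(T_a)$. Since $T_a\neq T_b$, there is a leaf $x\in\mathcal L(T_b)\setminus\mathcal L(T_a)$. Restrict $T_b$ to $\mathcal L(T_b)\setminus\{x\}$. The splits stay non-trivial and distinct, because they do so even on $\mathcal L(T_a)$.

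In both cases $\operatorname{rank}(T)=\operatorname{rank}(T_b)-1$. The leaves of $T_a$ and the marked splits survive, so $T_a\preceq T\prec T_b$. Since $T_b$ covers $T_a$, we have $T=T_a$.

Rank is strictly increasing because any two comparable trees are joined by a path. ∎

## B Proofs of error control

### B.1 Proof of Lemma 2

(a) The tree $T_a$ is a common lower bound of $T_b$ and $T^\star$. Since $T_b\not\preceq T^\star$, every common lower bound is strictly below $T_b$. By Lemma 1, its rank is at most $\operatorname{rank}(T_b)-1=\operatorname{rank}(T_a)$. Hence $\rho(T_b,T^\star)=\operatorname{rank}(T_a)=\rho(T_a,T^\star)$.

(b) If exit pairs $(U,V)$ and $(U',V')$ had $V\preceq U'$, then $V\preceq U'\preceq T^\star$, which is false. So $\mathcal B$ is an antichain containing $e$.

(c) The tree $T_a$ lies below both $T$ and $T^\star$, and $1\le\operatorname{rank}(T)\le R$. Therefore

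$$
\mathrm{FDP}(T,T^\star)=1-\frac{\rho(T,T^\star)}{\operatorname{rank}(T)}\le1-\frac{\operatorname{rank}(T_a)}{R}=\frac{R-\operatorname{rank}(T_b)+1}{R}.\qquad∎
$$

### B.2 Proof of Theorem 3

We treat both parts at once. For $e=(T_a,T_b)\in\mathcal C$, define a loss $L$ and a weight $\omega(e)>0$ by

$$
\begin{aligned}
\text{(i)}\quad & L=\mathbb I[\mathrm{FD}(\widehat T,T^\star)>0], && \omega(e)=1;\\
\text{(ii)}\quad & L=\mathrm{FDP}(\widehat T,T^\star), && \omega(e)=(R-\operatorname{rank}(T_b)+1)/R.
\end{aligned}
$$

In either case, the hypothesis says that $\gamma(e)\ge\eta(e)+t(e)$ for every null $e$, where

$$
t(e)=\sqrt{\frac{1}{2n_2}\log_+\frac{\nu(e)\,\omega(e)}{q}} .
$$

If $\widehat T\preceq T^\star$, then $L=0$. If not, the algorithm crossed some exit pair $e$, because it started at $T_0\preceq T^\star$. For this pair, $\operatorname{score}(e)\ge\gamma(e)\ge\eta(e)+t(e)$ by Lemma 2(a). Also $L\le\omega(e)$, trivially in case (i) and by Lemma 2(c) in case (ii). So, whichever moves were chosen,

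$$
L\le\sum_{e\in\mathcal B}\omega(e)\,\mathbb I\big[\operatorname{score}(e)\ge\eta(e)+t(e)\big].
$$

Condition on $\mathcal P_{\rm sub}$, which fixes $\mathcal B$, $\nu$, $\omega$ and $t$. Since $\mathcal D_2$ is independent of $\mathcal P_{\rm sub}$, each $\operatorname{score}(e)$ is then an average of $n_2$ independent Bernoulli variables with mean $\eta(e)$. Hoeffding's inequality and Lemma 2(b) give

$$
\mathbb E[L\mid\mathcal P_{\rm sub}]\le\sum_{e\in\mathcal B}\omega(e)\exp\big(-2n_2t(e)^2\big)\le\sum_{e\in\mathcal B}\frac{q}{\nu(e)}\le q,
$$

where an empty sum is zero. Averaging over $\mathcal P_{\rm sub}$ gives $\mathbb E[L]\le q$. ∎
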